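\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\Pall}{\mathcal P_{\rm all}}
\newcommand{\Psp}{\mathcal P_{\rm sp}}
\newcommand{\dsum}{\sum\nolimits^{*}}

\begin{document}

\begin{center}
{\Large\bf The Exact Detection Rate of Cauchy-Combined $L_q$ Rank Tests\\[2pt] against Sparse Dependence}
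\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zhao, Wang and Feng (2026) test the mutual independence of $p$ variables from $n$ observations by a Cauchy combination of rank-based $L_2$, $L_4$, $L_6$ and $L_\infty$ statistics. We study its worst-case power when exact null moments are used. Let $d=1$ for Spearman's $\rho$ and Kendall's $\tau$, and $d=2$ for the degenerate coefficients $D$, $R$ and $\tau^\ast$. The $L_\infty$ component alone detects any pairwise coefficient of larger order than $(\log p/n)^{d/2}$, and the combination was claimed to inherit its consistency. We disprove this claim and show that the uniform detection rate of the combination is $p^{1/4}n^{-d/2}$. The lower bound uses alternatives with a single dependent pair. The matching upper bound holds over all laws with continuous marginals when $d=1$, and over those with at most $p$ dependent pairs when $d=2$. On these classes, the worst-case power against two identical coordinates tends to one if $p=o(n^{2d})$ and to zero if $p/n^{2d}\to\infty$. A simple modification of the test recovers the logarithmic rate.
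\end{abstract}

\noindent{\bf Keywords:} Cauchy combination; detection rate; high-dimensional independence; lower bound; rank correlation; U-statistics.

\medskip
\noindent{\bf MSC2020 subject classifications:} Primary 62G10, 62G20; secondary 62H15.

\section{Introduction}

Suppose that $\bm X_1,\ldots,\bm X_n$ is a random sample from the law of $\bm X=(X_1,\ldots,X_p)^\top$, where $p$ grows with $n$, and consider testing
\begin{equation}\label{eq:H0}
H_0:\ \text{the law of $\bm X$ is the product of its marginals}.
\end{equation}
The number of dependent pairs under the alternative is usually unknown. Adaptive procedures therefore merge several tests, each suited to one level of sparsity. Their purpose is to detect whatever one of the components detects. This paper measures how far a recent procedure is from achieving that.

Among rank tests of \eqref{eq:H0}, the sums of \citet{LeungDrton2018} are designed for dense dependence. The maxima of \citet{HanChenLiu2017} and \citet{DrtonHanShi2020} are designed for sparse dependence, and are rate optimal against sparse Gaussian alternatives. \citet{WangLiuFengMa2024} proved that the two types are asymptotically independent under $H_0$. Sums of higher powers were developed by \citet{HeEtAl2021} and \citet{ZhangWangShao2025}. \citet{ZhaoWangFeng2026} extended the rank-based null theory to finitely many even powers; see \citet{Shi2026} for a general form of the independence argument. They recommend combining the $L_2,L_4,L_6$ and $L_\infty$ p-values by the Cauchy rule of \citet{LiuXie2020}. Their Theorem 2.3 states that the combination is consistent whenever one component is.

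It is known that a p-value near one can offset small p-values in the Cauchy rule, and \citet{FangEtAl2023} truncate the rule for this reason. Detection boundaries for the rule are available when many Gaussian scores are combined \citep{LiuXie2020,Ota2026}. These results do not say whether a sum of even powers of rank correlations can have a p-value near one, or how near. Such a sum would have to fall far below its null mean, although dependence is expected to increase it.

We show that this can happen, and we find the order of the effect. The source of it is dependence among quadruples of variables that are pairwise independent. The linear construction of such variables is classical \citep{AlonBabaiItai1986}, as is their failure to obey the central limit theorem \citep{Janson1988}. Rank tests aimed at higher-order dependence were proposed by \citet{BucherPakzad2024}. The related difficulty that an unrestricted alternative can inflate the variance of a quadratic statistic arises in \citet{CanonneEtAl2021}.

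There are three contributions, all for the five coefficients implemented by \citet{ZhaoWangFeng2026}. First, we construct alternatives with one dependent pair on which the maximum test is consistent, while the combination has limiting power at most $1/2$, or zero if $p$ grows fast enough. Second, we prove a lower-tail inequality for the power sums. It covers all laws with at most $p$ dependent pairs and, for $\rho$ and $\tau$, arbitrary dependence. Third, we show that the two bounds match for the recommended test. Its uniform detection rate exceeds that of its own $L_\infty$ component by the factor $p^{1/4}/(\log p)^{d/2}$, where $d$ is the degeneracy order.

Section \ref{sec:main} defines the tests and states the results. Section \ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\paragraph{Notation.} Let $\Lambda_p=\{(s,t):1\le s<t\le p\}$ and $N_p=|\Lambda_p|$. A subscript $0$ refers to $H_0$. The observations are the rows of the data matrix and the variables are its columns. We write $\dsum$ for a sum over ordered tuples of distinct row indices, $(n)_r=n(n-1)\cdots(n-r+1)$, and $x^+=\max(x,0)$. The norms $\|\cdot\|_2$ and $\|\cdot\|_F$ are the $L^2$ and Frobenius norms. Positive constants $c,C$ may change between lines and do not depend on $n$, $p$ or the law of $\bm X$. The relation $a\asymp b$ means $cb\le a\le Cb$.

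\section{Methodology and main theory}\label{sec:main}

\subsection{Rank coefficients and the combined test}

Let $T$ be Spearman's $\rho$, Kendall's $\tau$, Hoeffding's $D$, Blum--Kiefer--Rosenblatt's $R$ or Bergsma--Dassios--Yanagimoto's $\tau^\ast$, normalized as in \citet{ZhaoWangFeng2026}. Put $d=1$ for the first two and $d=2$ for the last three. For $e=(s,t)\in\Lambda_p$, let $T_e$ be the sample coefficient of columns $s$ and $t$, and set
\[
\theta_e=\E T_e,\qquad A_e=n^{d/2}T_e,\qquad z_e=n^{d/2}\theta_e .
\]
An independent pair has $\theta_e=0$. Two identical coordinates have $\theta_e=\theta_{\rm id}$, where $\theta_{\rm id}=2/3$ for $\tau^\ast$ and $\theta_{\rm id}=1$ otherwise.

For even $q\ge2$, the $L_q$ statistic and its p-value are given by
\[
F_{q,e}=A_e^q-\E_0A_e^q,\qquad S_q=\sum_{e\in\Lambda_p}F_{q,e},\qquad
Z_q=\frac{S_q}{\{N_p\Var_0(A_e^q)\}^{1/2}},\qquad P_q=1-\Phi(Z_q).
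\]
For all five coefficients, the $L_\infty$ statistic and its p-value have the form
\[
M=k_{1,n}\max_eA_e^{2/d}-4\log p+\log\log p+k_2,\qquad P_\infty=1-\exp(-k_3e^{-M/2}),
\]
with $k_{1,n}\to k_1>0$ and $k_3>0$. The values of these constants play no role below. For a set $\calQ$ of orders and weights $w_a$, the Cauchy test is
\begin{equation}\label{eq:test}
\phi=\ind\{\mathcal C\ge\cot(\pi\alpha)\},\qquad
\mathcal C=\sum_{a\in\calQ\cup\{\infty\}}w_a\cot(\pi P_a).
\end{equation}
The $L_{2,4,6,\infty}$ test has $\calQ=\{2,4,6\}$ and equal weights.

\subsection{Mathematical assumptions}

The following is assumed throughout.

\begin{assumption}
The marginals of $\bm X$ are continuous, and $p=p_n\to\infty$. The level $\alpha\in(0,1)$, the nonempty finite set $\calQ$ of positive even integers and the weights are fixed. The weights sum to one, with $w_q>0$ for $q\in\calQ$ and $w_\infty\ge0$.
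\end{assumption}

Let $\Pall$ be the class of all laws with continuous marginals. Let $\Psp$ be the subclass in which at most $p$ of the pairs $(X_s,X_t)$ are dependent. Put $\bar q=\max\calQ$ and
\begin{equation}\label{eq:rate}
\delta^\ast_{n,p}=p^{\gamma}n^{-d/2},\qquad
\gamma=\begin{cases}1/2,& d=1,\ \bar q=2,\ w_\infty>0,\\ 3/(2\bar q),&\text{otherwise}.\end{cases}
\end{equation}
The benchmark for this rate is the maximum test, which needs much less.

\begin{proposition}\label{prop:max}
Along any sequence of laws in $\Pall$ with $\max_e|\theta_e|/(\log p/n)^{d/2}\to\infty$, we have $\Pp(P_\infty\le1/p)\to1$.
\end{proposition}

\subsection{Alternatives that hide a dependent pair}

Call a law for $(X_3,\ldots,X_p)$ a \emph{background} if its marginals are uniform and any three of its coordinates are independent. We always take it independent of $(X_1,X_2)$, so that only the pair $(1,2)$ can be dependent. Define
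\[
\ell=\max_{1\le j\le d\bar q/2}\min(n^j,\ p/n^j),
\]
where $j$ ranges over integers.

\begin{theorem}\label{thm:lower}
Let $(X_1,X_2)$ have any law with continuous marginals, possibly depending on $n$, and put $z=n^{d/2}|\theta_{12}|$.
\begin{enumerate}[label=(\roman*)]
\item If $z=o(p^\gamma)$, there are backgrounds for which $\limsup_n\E\phi\le1/2$.
\item If $p/(n\sqrt{\log n})\to\infty$ and $z=o[\min\{(p\ell)^{1/\bar q},\ell^{d}\}]$, there are backgrounds for which $\E\phi\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose $\log p=o(n)$. In both parts one can choose $z$ with $z/(\log p)^{d/2}\to\infty$, and then the maximum test is consistent. The consistency assertion in Theorem 2.3 of \citet{ZhaoWangFeng2026} is therefore false. For example, its assumptions hold for $T=\rho$ and $p=n^3$, and part (ii) then gives limiting power zero with $X_1=X_2$. The proof of that assertion bounds $|\cot(\pi P_a)|$ by means of a lower bound on $P_a$, which leaves out the pole at $P_a=1$. The null results of that paper are not affected by this example.
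\end{remark}

\subsection{Lower tails of the finite-$L_q$ statistics}

The next theorem limits the damage that any other alternative could do.

\begin{theorem}\label{thm:tail}
Fix an even $q\ge2$. There is $c>0$ with the following property. For each $\eta>0$ there are $C_\eta$ and $n_\eta$ such that, for all $n\ge n_\eta$ and $p\ge2$:
\begin{enumerate}[label=(\roman*)]
\item for each of the five coefficients and every law in $\Psp$,
\[
\Pp\Big\{S_q\ge c\max_ez_e^q-C_\eta p^{3/2}\Big\}\ge1-\eta;
\]
\item for $T\in\{\rho,\tau\}$ and every law in $\Pall$,
\[
\Pp\Big\{S_q\ge c\sum_e(z_e^2+z_e^q)-C_\eta\big(p^{3/2}+p^2/n\big)\Big\}\ge1-\eta.
\]
\end{enumerate}
\end{theorem}

Thus, for $\rho$ and $\tau$ with $p=O(n^2)$, the negative part of $Z_q$ is $O_P(\sqrt p)$ under any dependence. The main difficulty in (ii) is that dependence changes the variance of a sample coefficient as well as its mean. The proof shows that the average of the relevant second moments over all pairs cannot fall much below its null value. It then applies this inequality to the empirical law of the sample.

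\subsection{The detection rate of the Cauchy combination}

For a class $\mathcal P$ and $0<\delta\le\theta_{\rm id}$, the worst-case power is
\[
\beta_n(\delta,\mathcal P)=\inf\Big\{\E_P\phi:\ P\in\mathcal P,\ \max_e|\theta_e|\ge\delta\Big\}.
\]

\begin{theorem}\label{thm:rate}
Let $0<\delta_n\le\theta_{\rm id}$.
\begin{enumerate}[label=(\roman*)]
\item If $\delta_n/\delta^\ast_{n,p}\to0$, then $\limsup_n\beta_n(\delta_n,\Pall)\le\limsup_n\beta_n(\delta_n,\Psp)\le1/2$.
\item If $\delta_n/\delta^\ast_{n,p}\to\infty$, then $\beta_n(\delta_n,\Psp)\to1$.
\item If $\delta_n/\delta^\ast_{n,p}\to\infty$, $T\in\{\rho,\tau\}$, and either $\bar q\le6$ or $p=O(n^2)$, then $\beta_n(\delta_n,\Pall)\to1$.
\end{enumerate}
\end{theorem}

The resulting rates for the tests compared by \citet{ZhaoWangFeng2026} are as follows. The last column is the sufficient rate from Proposition \ref{prop:max}.
\[
\begin{array}{l|ccccc}
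 & L_2 & L_4 & L_{2,\infty} & L_6\text{ and }L_{2,4,6,\infty} & L_\infty\\ \hline
\rho,\tau\text{ over }\Pall & p^{3/4}/\sqrt n & p^{3/8}/\sqrt n & p^{1/2}/\sqrt n & p^{1/4}/\sqrt n & \sqrt{\log p/n}\\
D,R,\tau^\ast\text{ over }\Psp & p^{3/4}/n & p^{3/8}/n & p^{3/4}/n & p^{1/4}/n & \log p/n
\end{array}
\]
For a duplicated variable, the worst-case power passes from one to zero.

\begin{corollary}\label{cor:dup}
Let $\phi$ be the $L_{2,4,6,\infty}$ test. Let $\mathcal P=\Pall$ if $d=1$ and $\mathcal P=\Psp$ if $d=2$. Then
\[
\inf\{\E_P\phi:\ P\in\mathcal P,\ X_1=X_2\text{ a.s.}\}\longrightarrow
\begin{cases}1,&p/n^{2d}\to0,\\0,&p/n^{2d}\to\infty.\end{cases}
\]
\end{corollary}

\begin{remark}\label{rem:repair}
The loss is avoidable. Following the power enhancement principle of \citet{FanLiaoYao2015}, let
\[
\phi^+=\max\{\phi,\ \ind(P_\infty\le1/p)\}.
\]
This test rejects whenever $\phi$ does. Its size exceeds that of $\phi$ by $o(1)$ whenever $M$ has its null Gumbel limit. By Proposition \ref{prop:max} it attains the rate $(\log p/n)^{d/2}$ over $\Pall$. In the dimension ranges of \citet{HanChenLiu2017} and \citet{DrtonHanShi2020}, those papers show that no test improves on this order, even for Gaussian data.
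\end{remark}

\section{Discussion}\label{sec:disc}

The uniform detection rate of the $L_{2,4,6,\infty}$ test is that of its $L_6$ component. Including $L_\infty$ through the Cauchy rule does not improve this rate, whereas including it as in Remark \ref{rem:repair} does. These are asymptotic worst-case statements. They do not conflict with the simulations of \citet{ZhaoWangFeng2026}, in which the variables outside the active set are mutually independent. We have not examined the size of the effect numerically.

Two questions remain open. We do not know whether Theorem \ref{thm:rate}(ii) extends to $\Pall$ for $D$, $R$ and $\tau^\ast$. We also have not determined the exact worst-case power when part (i) of Theorem \ref{thm:lower} applies but part (ii) does not.

\appendix

\section{Preliminaries and proof of Proposition \ref{prop:max}}

By rank invariance we may take the marginals uniform on $(0,1)$. A kernel is \emph{canonical} if its mean in each argument is zero. For such a kernel $K$ of order $r$, symmetric or not,
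\begin{equation}\label{eq:canon}
\Big\|\dsum K(\bm X_{i_1},\ldots,\bm X_{i_r})\Big\|_2^2\le r!\,(n)_r\|K\|_2^2,
\end{equation}
with equality in the symmetric case. We use four standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item $T_e$ is a U-statistic with a bounded symmetric rank kernel $h$ of order $m\le6$, and $\E_0h=0$. For $\rho$ the kernel depends on $n$. Indeed $(n+1)\rho=(n-2)\tilde\rho+3\tau$, where the kernel $h^\ast$ of $\tilde\rho$ is the symmetrization of $3\sgn(u_1-u_2)\sgn(v_1-v_3)$ \citep{Hoeffding1948}. Hence $h=h^\ast+O(1/n)$ uniformly. For the other coefficients put $h^\ast=h$.

\item A U-statistic $U$ with a bounded canonical kernel of order $r$ satisfies $\Pp(|U|>t)\le C\exp(-cnt^{2/r})$ \citep[Proposition 2.3]{ArconesGine1993}. Under $H_0$ the Hoeffding components of $T_e$ are bounded and have orders $r\ge d$. Thus $\Pp_0(|A_e|>x)\le C\exp(-cx^{2/d})$, and all null moments of $A_e$ are bounded in $n$.

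\item Let $(U_i,V_i)$ be the observations of an independent pair, and let $\mathbb G$ be an isonormal Gaussian process on $L^2((0,1)^2)$. For bounded $f$ with mean zero, $(A_e,n^{-1/2}\sum_if(U_i,V_i))\Rightarrow(A_\infty,\mathbb G(f))$ \citep{RubinVitale1980}. If $d=1$, then $A_\infty=\mathbb G(g)$, with $g$ a positive multiple of $(u-\frac12)(v-\frac12)$. If $d=2$, then
\[
A_\infty=\sum_{a,b\ge1}\lambda_{ab}\{\mathbb G(\varphi_{ab})^2-1\},\qquad \varphi_{ab}(u,v)=2\cos(\pi au)\cos(\pi bv),
\]
with $\lambda_{ab}$ a positive multiple of $(ab)^{-2}$ \citep{DrtonHanShi2020}. Together with (F2), this shows that $Z_q$ equals $S_q/p$ times a factor with a positive finite limit.

\item For an independent pair, the relative ranking is a uniform permutation given either column. So $F_{q,e}$ has conditional mean zero given either column.
\end{enumerate}

\begin{lemma}\label{lem:var}
For every law in $\Pall$, $\Var(A_e)\le C(1+|z_e|)$. If $d=2$, then $z_e\ge0$.
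\end{lemma}

\begin{proof}
For $d=1$, boundedness of the kernel gives $\Var(A_e)\le C$. For $D$ and $R$, write $\bm V_i$ for the bivariate observations. Before symmetrization, the kernel is a positive multiple of $K(\bm V_1,\bm V_2;\bm x)K(\bm V_3,\bm V_4;\bm x)$, where
\[
K(\bm v,\bm v';\bm x)=\prod_{k=1}^2\{\ind(v_k\le x_k)-\ind(v'_k\le x_k)\}.
\]
Here $\bm x=\bm V_5$ for $D$, and $\bm x=(V_{51},V_{62})$ for $R$. Let $\Delta(\bm x)=\E\{K(\bm V_1,\bm V_2;\bm x)\mid\bm x\}$. Then $\theta_e$ is a positive multiple of $\E\Delta(\bm x)^2$.

Given $\bm x$ and any one $\bm V_i$, the two factors are independent and at least one has mean $\Delta(\bm x)$. The conditional mean of the kernel given $\bm V_i$ is therefore at most $C\E\{|\Delta(\bm x)|\mid\bm V_i\}$ in absolute value. Its second moment is at most $C\theta_e$. Hoeffding's variance formula gives $\Var(T_e)\le C(\theta_e/n+n^{-2})$, as required.

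The case of $\tau^\ast$ follows from the identity $\tau^\ast=\frac25D+\frac4{15}R$. In the present normalization it holds for every sample of size $n\ge6$ without ties \citep{Yanagimoto1970,DrtonHanShi2020}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:max}]
Apply Lemma \ref{lem:var} and Chebyshev's inequality to a pair that maximizes $|z_e|$. With probability tending to one,
\begin{equation}\label{eq:Mlower}
M\ge c\max_e|z_e|^{2/d}-C\log p.
\end{equation}
Thus $M/\log p\to\infty$ in probability, and $P_\infty\le k_3e^{-M/2}$ finishes the proof.
\end{proof}

We also record the behavior of the Cauchy transform. The function $H(x)=\cot[\pi\{1-\Phi(x)\}]$ is odd and increasing, and
\begin{equation}\label{eq:H}
\log H(x)\sim x^2/2\quad(x\to\infty),\qquad \log\cot(\pi P_\infty)\sim M/2\quad(M\to\infty).
\end{equation}
Moreover $\cot(\pi P_\infty)\le Ce^{M^+/2}$ always.

\begin{lemma}\label{lem:accept}
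Let $u_n\to\infty$ and $w_\infty M^+=o_P(u_n^2)$. For every $\varepsilon>0$,
\[
\Pp\Big\{\phi=1,\ -\min_qZ_q\ge(1+\varepsilon)\max\big(\varepsilon u_n,\max_qZ_q\big)\Big\}\to0.
\]
\end{lemma}

\begin{proof}
Put $x=-\min_qZ_q$. When the displayed inequality holds, $x\ge\varepsilon u_n$ and
\[
\mathcal C\le-(\min_{q\in\calQ}w_q)H(x)+H\{x/(1+\varepsilon)\}+Cw_\infty e^{M^+/2}.
\]
By \eqref{eq:H}, the supremum of the right side over $x\ge\varepsilon u_n$ tends to $-\infty$ in probability.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\subsection{The backgrounds}

The parameters are integers $J\ge1$ and $b\ge8$ with $Jb\le p-2$, a power of two $B\ge b$, and $\kappa\in(0,1]$. Constants $c,C$ do not depend on them. Let $\mathcal G=\mathbb F_2^{\log_2B}$. For distinct labels $x_1,\ldots,x_b\in\mathcal G$, put
\[
N(x)=\#\{s<t:x_s+x_t=x\},\qquad \bar N=\binom b2\Big/(B-1).
\]
We fix labels such that
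\begin{equation}\label{eq:labels}
\sum_{x\ne0}\{N(x)-\bar N\}^2\le Cb^2.
\end{equation}
To see that they exist, sample the labels without replacement. Two different pairs have equal sums with probability $0$ if they overlap, and $1/(B-3)$ otherwise. The left side of \eqref{eq:labels} therefore has mean at most $\binom b2+\binom b2^2\{(B-3)^{-1}-(B-1)^{-1}\}\le Cb^2$.

A \emph{block} consists of $b$ coordinates generated as follows. Draw $(\xi^0,\xi)$ uniformly from $\mathbb F_2\times\mathcal G$, and set $Y_s=(-1)^{\xi^0+\xi\cdot x_s}$. Given these signs, draw the coordinates independently, the $s$th with density
\[
1+\kappa Y_s\varsigma(u),\qquad \varsigma(u)=\sgn(u-1/2),\quad 0<u<1.
\]
Let $(X_3,\ldots,X_p)$ consist of $J$ independent blocks and $p-2-Jb$ further independent uniform variables. Any three of the vectors $(1,x_s)$ are linearly independent, and so are any four whose labels do not sum to zero. Consequently, at most four of $X_3,\ldots,X_p$, each taken with its sign if it has one, are independent unless they are four members of one block with labels summing to zero. In particular this law is a background.

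Let $\xi_1,\ldots,\xi_n$ be the values of $\xi$ in the $n$ rows of one block. Define $\bm\chi_x=((-1)^{\xi_i\cdot x})_{i\le n}$ and $\omega_r(\bm y)=n^{-r/2}\dsum y_{i_1}\cdots y_{i_r}$, and put
\begin{equation}\label{eq:W}
W_r=\sum_{x\ne0}\omega_r(\bm\chi_x)=n^{-r/2}\dsum\{B\ind(\xi_{i_1}+\cdots+\xi_{i_r}=0)-1\}.
\end{equation}
Write $W_{r,1},\ldots,W_{r,J}$ for the copies from the $J$ blocks.

\begin{lemma}\label{lem:W}
For fixed orders $r\ge1$, the $W_r$ are centered and uncorrelated, and
\[
\E W_r^2=(B-1)r!\frac{(n)_r}{n^r},\qquad \E W_r^4\le CB^2\Big(1+\frac B{n^r}\Big),\qquad
\Pp\{W_r\ne-(n)_rn^{-r/2}\}\le\frac{n^r}B .
\]
\end{lemma}

\begin{proof}
For linearly independent $x$'s, the $\bm\chi_x$ are independent and uniform on $\{-1,1\}^n$. Distinct nonzero $x,x'$ are linearly independent, which gives the means and covariances.

In the fourth moment, a quadruple of nonzero $x$'s contributes only if each lies in the span of the others. There are $O(B^2)$ quadruples of rank at most two, and each contributes at most $\E\omega_r^4\le C$. The other contributing quadruples have rank three and sum zero. There are at most $B^3$ of them. For each, only products of four identical monomials survive, and the contribution is $\binom nr(r!\,n^{-r/2})^4\le Cn^{-r}$.

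The last claim is a union bound in \eqref{eq:W}.
\end{proof}

\begin{lemma}\label{lem:red}
There are constants $c_{q,r}$, positive for $r\in\{2,4,\ldots,dq\}$ and zero otherwise, and a sequence $\varepsilon_n\to0$, all depending only on $T$ and $q$, such that
\[
S_q=F_{q,12}+\bar N\sum_rc_{q,r}\kappa^{2r}\sum_{k=1}^JW_{r,k}+\mathcal E_q,\qquad
\|\mathcal E_q\|_2\le Cp+\varepsilon_n\bar N\sqrt{JB}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one independent pair.} Write $F=F_{q,e}$. For sets $I,I'$ of rows, let
\[
\widehat F(I,I')=\E_0\Big\{F\prod_{i\in I}\varsigma(U_i)\prod_{i\in I'}\varsigma(V_i)\Big\}.
\]
This vanishes if $|I\cup I'|>qm$, because $F$ is a sum of functions of at most $qm$ rows. It depends only on $(r_1,r_2,r)=(|I\setminus I'|,|I'\setminus I|,|I\cap I'|)$, so we denote it by $\widehat F_{r_1r_2r}$.

Take $f(u,v)=t_1\varsigma(u)+t_2\varsigma(v)+t\varsigma(u)\varsigma(v)$ and $L_n=\prod_i\{1+n^{-1/2}f(U_i,V_i)\}$. Expanding the product gives
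\begin{equation}\label{eq:gen}
\E_0(FL_n)=\sum_{r_1+r_2+r\le qm}\frac{(n)_{r_1+r_2+r}}{n^{(r_1+r_2+r)/2}}\,\widehat F_{r_1r_2r}\,\frac{t_1^{r_1}t_2^{r_2}t^r}{r_1!\,r_2!\,r!}.
\end{equation}
By (F3), $L_n\Rightarrow\exp\{\mathbb G(f)-\|f\|_2^2/2\}$ jointly with $A_e$. Also $\E_0L_n^2\le\exp\|f\|_2^2$, so $FL_n$ is uniformly integrable by (F2). Hence \eqref{eq:gen} converges to $\E A_\infty(f)^q-\E A_\infty^q$, where $A_\infty(f)$ is obtained from $A_\infty$ by replacing $\mathbb G(\cdot)$ with $\mathbb G(\cdot)+\langle\cdot,f\rangle$. The functions $g$ and $\varphi_{ab}$ are orthogonal to all functions of one coordinate. The limit thus depends on $t$ only, and we write it as $\sum_rc_{q,r}t^r$.

If $d=1$, then $A_\infty(f)$ is normal with mean $t\langle g,\varsigma\otimes\varsigma\rangle$, and this inner product is nonzero. The binomial theorem gives the stated signs of $c_{q,r}$. If $d=2$, put $\beta_{ab}=\langle\varphi_{ab},\varsigma\otimes\varsigma\rangle$, and note that $\beta_{11}\neq0$. The first cumulant of $A_\infty(f)$ is $t^2\sum\lambda_{ab}\beta_{ab}^2$. For $k\ge2$ the $k$th is $2^{k-1}(k-1)!\sum\lambda_{ab}^k(1+kt^2\beta_{ab}^2)$. Each is affine in $t^2$, with nonnegative intercept and positive slope. The moment-cumulant formula then gives the stated signs.

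The polynomials \eqref{eq:gen} have bounded degree, so their coefficients converge:
\begin{equation}\label{eq:coef}
n^{(r_1+r_2+r)/2}\widehat F_{r_1r_2r}\to r!\,c_{q,r}\ind(r_1=r_2=0).
\end{equation}

\emph{Step 2: conditioning on the signs.} For a pair $e=(s,t)$ inside a block, the conditional mean of $F_{q,e}$ given all signs is
\[
\bar F_e=\sum_{I,I'}\kappa^{|I|+|I'|}\widehat F(I,I')\prod_{i\in I}Y_{is}\prod_{i\in I'}Y_{it}.
\]
These monomials are orthonormal, and $(Y_{is}Y_{it})_{i\le n}=\bm\chi_{x_s+x_t}$. By \eqref{eq:coef}, uniformly in $\kappa$,
\begin{equation}\label{eq:Fbar}
\bar F_e=\sum_rc_{q,r}\kappa^{2r}\omega_r(\bm\chi_{x_s+x_t})+G_e,\qquad\|G_e\|_2\le\varepsilon_n\to0.
\end{equation}

\emph{Step 3: summation.} By (F4), each of $F_{q,e}$, $\bar F_e$ and $G_e$, for $e\ne(1,2)$, has conditional mean zero given either column of $e$ and that column's signs. Such variables for different pairs are therefore orthogonal whenever the columns involved are independent.

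The pairs that lie in no block, other than $(1,2)$, form two orthogonal families: those containing coordinate $2$, and the rest. Their total has norm at most $Cp$. For pairs inside blocks, the variables $F_{q,e}-\bar F_e$ are orthogonal. For overlapping pairs this follows from three-wise independence, and for disjoint pairs from conditional independence given the signs. Their total also has norm at most $Cp$.

Two of the $G_e$ can be correlated only if their pairs lie in one block and have the same label sum. So, by \eqref{eq:labels},
\[
\Big\|\sum_eG_e\Big\|_2^2\le\varepsilon_n^2J\sum_{x\ne0}N(x)^2\le\varepsilon_n^2(JB\bar N^2+Cp^2).
\]
Finally, summing $\omega_r(\bm\chi_{x_s+x_t})$ over the pairs of one block gives $\bar NW_r+\sum_{x\ne0}\{N(x)-\bar N\}\omega_r(\bm\chi_x)$. The last sum is centered, and its variance is at most $Cb^2$ by \eqref{eq:labels}. Over all blocks it contributes variance at most $CJb^2\le Cp^2$. With \eqref{eq:Fbar}, this proves the lemma.
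\end{proof}

For every background, Lemma \ref{lem:var}, a union bound based on (F2), and $|T_e|\le C$ give
\begin{equation}\label{eq:signal}
F_{q,12}=O_P\{(1+z)^{\bar q}\}\quad(q\in\calQ),\qquad M^+=O_P\{(1+z)^{2/d}+\min(n,\log p)\}.
\end{equation}
Both parts of the theorem bound the upper limit of the infimum of $\E\phi$ over backgrounds. It suffices to prove each along a further subsequence of an arbitrary subsequence.

\subsection{Proof of part (ii)}

We may assume that one fixed $j$ attains the maximum defining $\ell$. If $p\le n^2$, then $\ell\ge p/n$, and otherwise $\ell\ge n$. Hence $\ell\to\infty$ and $\min(n,\log p)=o(\ell^2)$.

Fix a small $\kappa$. Take
\[
b=\min\{p-2,\lceil\sqrt p\,n^j\rceil\},\qquad J=\lfloor(p-2)/b\rfloor,
\]
and let $B$ be the least power of two that is at least $\kappa^{-4}\max(b,Jn^{2j})$. Since $b^2\le4pn^{2j}$ and $J\ge cp/b$, we have $b\le CJn^{2j}$. Therefore $B\asymp\kappa^{-4}Jn^{2j}$, and
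\[
\sigma:=\kappa^{4j}\bar NJn^j\asymp\kappa^{4j+4}b^2n^{-j}\asymp\kappa^{4j+4}p\ell,\qquad
\bar N\sqrt{JB}\le C\kappa^{-4j-2}\sigma.
\]

Consider the terms in Lemma \ref{lem:red}. By Lemma \ref{lem:W}, with probability at least $1-C\kappa^4$ we have $W_{r,k}=-(n)_rn^{-r/2}$ for all $r\le2j$ and all $k$. On this event the orders $r\le2j$ contribute $-\{c_{q,2j}+o(1)\}\sigma$. The orders $r\ge2j+2$ have total norm at most $C\kappa^{4j+4}\bar N\sqrt{JB}\le C\kappa^2\sigma$. Their contribution exceeds $\kappa\sigma$ in absolute value with probability at most $C\kappa^2$. Both $\mathcal E_q$ and $F_{q,12}$ are $o_P(\sigma)$, the latter by \eqref{eq:signal}.

Thus, with probability at least $1-C\kappa^2-o(1)$,
\[
|S_q/\sigma+c_{q,2j}|\le2\kappa\qquad\text{for all }q\in\calQ.
\]
All $c_{q,2j}$ are nonnegative, and $c_{\bar q,2j}>0$ because $2j\le d\bar q$. Put $u_n=\sigma/p$. For small $\kappa$, the last display implies $Z_{\bar q}\le-cu_n$ and $\max_qZ_q\le C\kappa u_n$. By \eqref{eq:signal}, $M^+=o_P(u_n^2)$. Lemma \ref{lem:accept} now gives $\limsup_n\E\phi\le C\kappa^2$. Since $\kappa$ is arbitrarily small, the infimum over backgrounds tends to zero.\qed

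\subsection{Proof of part (i)}

We may assume that, for each $r\in\{2,4,\ldots,d\bar q\}$, the ratio $p/n^r$ is bounded or tends to infinity. Let $\mathcal R$ be the set of $r$ for which it is bounded. If $d\bar q\notin\mathcal R$, then eventually $\ell=n^{d\bar q/2}$, and part (ii) applies because $z\le Cn^{d/2}$. So assume $d\bar q\in\mathcal R$.

Take $\kappa=1$, $b=\lfloor(p-2)/J\rfloor$ and $b\le B<2b$. Put $\sigma=\bar N\sqrt{JB}\asymp p^{3/2}/J$ and $u_n=\sigma/p$. By \eqref{eq:rate}, $z^{\bar q}=o(p^{3/2})$ and $w_\infty z^{2/d}=o(p)$. We can therefore let $J\to\infty$ so slowly that
\[
u_n\to\infty,\qquad(1+z)^{\bar q}=o(\sigma),\qquad w_\infty\{(1+z)^{2/d}+\log p\}=o(u_n^2),
\]
and $Jn^r/B\to0$ for each of the orders $r\notin\mathcal R$.

For $r\notin\mathcal R$, the last claim of Lemma \ref{lem:W} shows that $(JB)^{-1/2}|\sum_kW_{r,k}|\le(Jn^r/B)^{1/2}\to0$ with probability tending to one. For $r\in\mathcal R$ we have $\E W_r^4\le CB^2$. Lyapunov's theorem, applied across the blocks, shows that the variables $(JB)^{-1/2}\sum_kW_{r,k}$, $r\in\mathcal R$, converge jointly to independent $N(0,r!)$ variables.

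By Lemma \ref{lem:red} and \eqref{eq:signal}, $(Z_q/u_n)_{q\in\calQ}$ converges to a centered Gaussian vector $\bm\zeta$. Each $\zeta_q$ is a combination of those independent variables with nonnegative coefficients. Hence $\zeta_q+\zeta_{q'}$ is nondegenerate unless both terms vanish identically. Also $\zeta_{\bar q}$ is nondegenerate, since $d\bar q\in\mathcal R$. It follows that $\min_q\zeta_q+\max_q\zeta_q\ne0$ almost surely. By symmetry this sum is negative with probability $1/2$.

As $\varepsilon\downarrow0$, the open sets $\{-\min_q\zeta_q>(1+\varepsilon)\max(\varepsilon,\max_q\zeta_q)\}$ increase to the set where the sum is negative. The portmanteau theorem and Lemma \ref{lem:accept} give $\limsup_n\E\phi\le1/2$.\qed

\section{Proof of Theorem \ref{thm:tail}}

\subsection{Proof of part (i)}

For an independent pair, write the Hoeffding decomposition as
\[
F_{q,e}=\sum_{r=1}^{qm}n^{-r/2}\dsum f_{r,n}(U_{i_1},\ldots,U_{i_r};V_{i_1},\ldots,V_{i_r}),
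\]
with $f_{r,n}$ symmetric and canonical in the rows. By \eqref{eq:canon} and (F2), $\|f_{r,n}\|_2\le C$.

The variable $T_e^q$ is a linear combination of products of two indicators, one for a rank pattern of each column, on at most $qm$ rows. Integrating out rows preserves this product form, since the columns are independent. Hence $f_{r,n}\in\mathcal V_r\otimes\mathcal V_r$, where $\mathcal V_r$ is a finite-dimensional space of bounded functions that contains the constants and does not depend on $n$. By (F4), $\int f_{r,n}(\bm u;\bm v)\,d\bm v=0$. Expanding in an orthonormal basis of $\mathcal V_r$ that contains the constant function, we obtain
\[
f_{r,n}(\bm u;\bm v)=\sum_{k\le C}a_{k,n}(\bm u)b_k(\bm v),\qquad |a_{k,n}|+|b_k|\le C,\qquad\int b_k=0.
\]

Fix $s$, and sum this kernel over those $t>s$ for which $(X_s,X_t)$ is an independent pair. The sum is canonical under the law of $\bm X$. Its norm is at most
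\[
C\sum_k\Big\|\sum_tb_k(X_{1t},\ldots,X_{rt})\Big\|_2\le C\sqrt p,
\]
because at most $p$ pairs of the summands are correlated. By \eqref{eq:canon} and the triangle inequality over $r$ and $s$, the independent pairs contribute to $S_q$ a variable of norm at most $Cp^{3/2}$.

The dependent pairs contribute at least $\sum A_e^q-Cp$, the sum being over those pairs. If $\max_e|z_e|>0$, a maximizing pair $e$ is dependent. By Lemma \ref{lem:var}, it satisfies $A_e^q\ge(z_e/2)^q-C_\eta$ with probability at least $1-\eta/2$. Chebyshev's inequality for the independent pairs completes the proof.\qed

\subsection{Two inequalities for the first projections}

From now on $T\in\{\rho,\tau\}$. Let $h_e$ and $h_e^\ast$ denote the kernels evaluated on the pair $e$. For $P\in\Pall$, define
\[
g_e(\bm x)=m\,\E_Ph^\ast_e(\bm x,\bm X_2,\ldots,\bm X_m),\qquad v_e(P)=\E_Pg_e(\bm X)^2,\qquad\Theta=(\E_Ph^\ast_{st})_{s,t\le p}.
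\]
The null value of $v_e$ is $v_0=1$ for $\rho$ and $v_0=4/9$ for $\tau$.

\begin{lemma}\label{lem:floor}
For every $P\in\Pall$,
\[
\sum_e\{v_e(P)-v_0\}\ge-Cp,\qquad \sum_{e,f}\operatorname{cov}_P(g_e,g_f)^2\le Cp^2\|\Theta\|_F^2.
\]
\end{lemma}

\begin{proof}
For $\tau$, put $\omega_s=\sgn(X_{1s}-X_{2s})\sgn(X_{1s}-X_{3s})$. Then $v_{st}=4\E\omega_s\omega_t$, and $\E\omega_s=1/3$ under every $P$. Therefore
\[
\sum_{s\ne t}v_{st}=4\E\Big(\sum_s\omega_s\Big)^2-4p\ge4p^2/9-4p.
\]
For $\rho$, put $\tilde X_s=X_s-1/2$ and $K_{st}(u)=\E\{\tilde X_t\ind(X_s>u)\}$. Then
\[
g_{st}=12\{\tilde X_s\tilde X_t+K_{st}(X_s)+K_{ts}(X_t)\}.
\]
The function $K_{st}$ is Lipschitz, vanishes at $0$ and $1$, and has derivative $-\E(\tilde X_t\mid X_s=u)$. Integration by parts gives
\[
\E\{\tilde X_s\tilde X_tK_{st}(X_s)\}=-\int_0^1(u-\tfrac12)K_{st}'K_{st}\,du=\tfrac12\int_0^1K_{st}^2\,du\ge0.
\]
The same holds with $s$ and $t$ exchanged. Hence $v_{st}\ge144\,\E\tilde X_s^2\tilde X_t^2$, and
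\[
\sum_{s\ne t}v_{st}\ge144\,\E\Big(\sum_s\tilde X_s^2\Big)^2-Cp\ge p^2-Cp.
\]
This proves the first inequality.

For the second, observe that $(g_{st})_{s,t}$ is a sum of at most three arrays of the form $C\,\E(\bm a\otimes\bm b\mid\bm X_1)$. The entries of $\bm a$ and $\bm b$ are bounded by one, and one of the two vectors has second-moment matrix $\Theta$ or $\Theta/12$. For $\tau$, take $a_s=b_s=\sgn(X_{1s}-X_{2s})$. For $\rho$, take $a_sb_t$ to be $\tilde X_{1s}\tilde X_{1t}$, $\ind(X_{2s}>X_{1s})\tilde X_{2t}$ and $\tilde X_{2s}\ind(X_{2t}>X_{1t})$.

By Jensen's inequality, the covariance matrix of $(g_{st})$ is bounded in the positive semidefinite order by $C$ times the sum of the matrices $\E(\bm a\otimes\bm b)(\bm a\otimes\bm b)^\top$. The Frobenius norm is monotone on positive semidefinite matrices. With primes denoting an independent copy,
\[
\|\E(\bm a\otimes\bm b)(\bm a\otimes\bm b)^\top\|_F^2=\E(\bm a^\top\bm a')^2(\bm b^\top\bm b')^2\le p^2\|\Theta\|_F^2.\qedhere
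\]
\end{proof}

Given the sample, let $\widehat P$ be the law of a uniformly chosen row plus continuous noise too small to change the order of distinct entries in any column. Put $\hat v_e=v_e(\widehat P)\ge0$ and $v_e=v_e(P)$. Since $\widehat P\in\Pall$, Lemma \ref{lem:floor} gives, almost surely,
\begin{equation}\label{eq:floor}
\sum_e(\hat v_e-v_0)\ge-Cp.
\end{equation}
Let $V_e$ be the U-statistic with kernel $m^2h_e^\ast(\bm x_1,\ldots,\bm x_m)h_e^\ast(\bm x_1,\bm x_{m+1},\ldots,\bm x_{2m-1})$, so that $\E V_e=v_e$. With probability $1-O(1/n)$, any $2m-1$ draws from $\widehat P$ come from distinct rows. Hence
\begin{equation}\label{eq:vhat}
|\hat v_e-V_e|\le C/n,\qquad\|\hat v_e-v_e\|_2\le Cn^{-1/2}.
\end{equation}

\subsection{Proof of part (ii)}

Put $y=\sum_e(z_e^2+z_e^q)$ and $\Omega=p^{3/2}+p^2/n$.

\emph{Step 1: overlap patterns.} As in Appendix B of \citet{ZhaoWangFeng2026}, expand $T_e^q$ into products of $q$ copies of $h_e$, and group them by the pattern $\pi$ of equalities among their $qm$ row indices. If $\pi$ has $qm-k$ distinct indices, its contribution to $A_e^q$ is
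\[
n^{q/2}\frac{(n)_{qm-k}}{(n)_m^q}\,U_{e,\pi}=\{1+O(1/n)\}n^{q/2-k}U_{e,\pi},
\]
where $U_{e,\pi}$ is the U-statistic of the product kernel. The factor in braces does not depend on $e$.

Call a copy \emph{isolated} if it shares no index with another copy, and let $\iota$ be the number of isolated copies. An index used $a\ge2$ times adds $a-1\ge a/2$ to $k$. Therefore
\[
\nu_0:=\iota+2k-q\ge0.
\]
Equality holds exactly when the other copies are matched in pairs, each pair sharing one index and no other index being shared.

Patterns with $k>q/2$ contribute $O(1/n)$. Patterns with $k\le q/2$ and $\iota=0$ are perfect matchings, and there are $(q-1)!!\,m^q$ of them. For bounded kernels, a product of U-statistics differs by $O(1/n)$ from the U-statistic of the tensor product. By \eqref{eq:vhat}, the perfect matchings thus contribute $(q-1)!!\,\hat v_e^{q/2}+O(1/n)$.

Let $Q_e$ be the contribution of the remaining patterns, which have $k\le q/2$ and $\iota\ge1$. Under $H_0$ it has mean zero, so $\E_0A_e^q=(q-1)!!\,v_0^{q/2}+O(1/n)$. Under any $P$ we obtain, with a deterministic error bound,
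\begin{equation}\label{eq:split}
S_q=(q-1)!!\sum_e(\hat v_e^{q/2}-v_0^{q/2})+\sum_eQ_e+O(p^2/n).
\end{equation}

\emph{Step 2: decomposition of $Q_e$.} Fix a pattern in $Q_e$. Its kernel is the tensor product of $\iota$ copies of $h_e$ and one bounded kernel formed by the other copies. Take the Hoeffding decomposition under $P$ of each of these factors, and multiply out. Let $\psi_e$ be the centered first-order component of $h_e$, and put $\Gamma_{ef}=\E\psi_e\psi_f$.

Consider one resulting term. Suppose that $i_0$ isolated copies supply their mean $\theta_e$, and $i_1$ supply $\psi_e$. The other isolated copies supply components of orders $o_l\ge2$, and the last factor supplies a component of order $o\ge0$. The term is canonical of order $r=i_1+\sum_lo_l+o$. Set
\[
\nu=i_0+r+2k-q=\nu_0+\sum_l(o_l-1)+o.
\]
By \eqref{eq:canon} and $\theta_e=n^{-1/2}z_e$, the sum of this term over $e$ has second moment at most
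\begin{equation}\label{eq:term}
C\sum_{e,f}|z_ez_f|^{i_0}|\Gamma_{ef}|^{i_1}n^{-\nu}.
\end{equation}
Since $q$ is even, $\iota+\nu_0$ is even. It is also positive, so
\begin{equation}\label{eq:two}
i_0+i_1+\nu\ge\iota+\nu_0\ge2.
\end{equation}

If $i_1=\nu=0$, the term is deterministic and equals $\{1+O(1/n)\}z_e^{q-2k}(\theta_e^2+\Gamma_{ee})^k$. This is nonnegative for large $n$, and $m^2(\theta_e^2+\Gamma_{ee})=v_e+O(1/n)$. Let $\Lambda^-=\{e:v_e<v_0/2\}$ if $q\ge4$, and $\Lambda^-=\varnothing$ if $q=2$. Keeping only $k=0$ and $k=q/2-1$, we see that these terms sum to at least
\begin{equation}\label{eq:gain}
c\sum_ez_e^q+c\sum_{e\notin\Lambda^-}z_e^2.
\end{equation}

\emph{Step 3: the other terms.} Let $\mathcal E$ be the sum of all terms with $i_1+\nu\ge1$. Each has $i_0\le q-1$, because $i_0=q$ forces $i_1=\nu=0$. Put $x=|z_ez_f|$ and $t=|\Gamma_{ef}|+1/n\le C$. For $0<\varepsilon<1$,
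\[
x^{i_0}t^{i_1+\nu}\le C\varepsilon^2(x^2+x^q)+C_\varepsilon t^2.
\]
Indeed, if $i_0=0$ or $x<t/\varepsilon^2$, then \eqref{eq:two} bounds the left side by $C_\varepsilon t^2$. Otherwise it is at most $C\varepsilon^2x^{i_0+1}$, with $2\le i_0+1\le q$. Substituting in \eqref{eq:term} gives
\[
\|\mathcal E\|_2\le C\varepsilon y+C_\varepsilon(\|\Gamma\|_F+p^2/n).
\]
By (F1), $m\psi_e=g_e-\E g_e+O(1/n)$ and $\|\Theta\|_F\le C(\sqrt p+\sqrt{y/n}+p/n)$. Lemma \ref{lem:floor} then yields $\|\Gamma\|_F\le C(\Omega+p\sqrt{y/n})$. For every $\varepsilon'>0$ we have $p\sqrt{y/n}\le\varepsilon'y+p^2/(4\varepsilon'n)$. Choosing $\varepsilon'$ small in terms of $\varepsilon$, we conclude that
\begin{equation}\label{eq:err}
\|\mathcal E\|_2\le C\varepsilon y+C_\varepsilon\Omega.
\end{equation}

\emph{Step 4: the matching term.} For $q\ge4$ and $v\ge0$,
\[
v^{q/2}-v_0^{q/2}\ge\tfrac q2v_0^{q/2-1}(v-v_0)+v_0^{q/2-2}(v-v_0)^2.
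\]
Apply this with $v=\hat v_e$ and sum over $e$. Use \eqref{eq:floor} for the linear terms, and keep the quadratic terms only on $\Lambda^-$. There $(\hat v_e-v_0)^2\ge v_0^2/4-C|\hat v_e-v_e|$. By \eqref{eq:vhat},
\begin{equation}\label{eq:match}
\sum_e(\hat v_e^{q/2}-v_0^{q/2})\ge c|\Lambda^-|-Cp-\mathcal E',\qquad\|\mathcal E'\|_2\le Cn^{-1/2}|\Lambda^-|.
\end{equation}
For $q=2$ this is just \eqref{eq:floor}.

\emph{Step 5: conclusion.} Let $y^\ast=\sum_ez_e^q+\sum_{e\notin\Lambda^-}z_e^2+|\Lambda^-|$. Since $z^2\le1+z^q$, we have $y\le2y^\ast$. Combine \eqref{eq:split} and \eqref{eq:gain}--\eqref{eq:match} with Chebyshev's inequality. With probability at least $1-\eta$,
\[
S_q\ge\{c-C\eta^{-1/2}(\varepsilon+n^{-1/2})\}y^\ast-C_{\varepsilon,\eta}\Omega.
\]
For small $\varepsilon$ and large $n$, depending on $\eta$ but not on $p$ or $P$, the coefficient of $y^\ast$ is at least $c/2$.\qed

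\section{Proofs of Theorem \ref{thm:rate} and Corollary \ref{cor:dup}}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For (i), let $X_1$ be uniform. Let $X_2$ equal $X_1$ with probability $t$ and be an independent uniform variable otherwise. Then $\theta_{12}$ is continuous in $t$ and runs from $0$ to $\theta_{\rm id}$. Choose $t$ with $\theta_{12}=\delta_n$, and apply Theorem \ref{thm:lower}(i).

In (iii), if $\bar q\le6$, then $\gamma\ge1/4$. Since $\delta_n\le1$ forces $\delta^\ast_{n,p}\to0$, we get $p=o(n^2)$. So $p^2/n=O(p^{3/2})$ under either condition in (iii).

For (ii) and (iii), take any sequence of laws in the relevant class with $\max_e|\theta_e|\ge\delta_n$. Then $z=\max_e|z_e|$ satisfies $z/p^\gamma\to\infty$. By Theorem \ref{thm:tail},
\[
Z_q\ge cz^q/p-O_P(\sqrt p),\qquad q\in\calQ.
\]
By \eqref{eq:H}, the negative parts of the finite-order terms of $\mathcal C$ total at most $\exp\{O_P(p)\}$. By \eqref{eq:Mlower}, the $L_\infty$ term is nonnegative with probability tending to one. If $\gamma=3/(2\bar q)$, then $Z_{\bar q}/\sqrt p\to\infty$ in probability. In the remaining case $w_\infty>0$, and \eqref{eq:Mlower} gives $M/p\to\infty$ in probability. In both cases, for every fixed $K$, one term of $\mathcal C$ exceeds $e^{Kp}$ with probability tending to one. Hence $\mathcal C\to\infty$ in probability, and $\E\phi\to1$.
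\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dup}]
Here $\delta^\ast_{n,p}=(p/n^{2d})^{1/4}$. The first case is Theorem \ref{thm:rate} with $\delta_n=\theta_{\rm id}$. In the second case, the choice $j=d$ shows that eventually $\ell\ge n^d$. Since $z\le n^{d/2}$, we have $z^6=o(p\ell)$ and $z=o(\ell^d)$. Theorem \ref{thm:lower}(ii) applies.
\end{proof}

\end{document}
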